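# ASYMPTOTICALLY EXACT RESAMPLING INTERVALS FOR AN ENDPOINT WITHOUT REGULAR VARIATION

Claude

*Autonomous unpublished manuscript*

Loh (1984) obtained resampling confidence intervals for the endpoint of a distribution whose tail ratio converges at every scale factor. We show that convergence at one unknown factor, to a limit in $(0,1)$, is enough. A randomized version of his interval, calibrated by subsampling, then has asymptotically exact coverage, and its length is of the order of the error of the sample maximum. The result holds more generally for tails that satisfy power bounds and an identifiability condition. These include the max-semistable domains of Weibull type, with no second order assumption. If identifiability is dropped, no method is always asymptotically exact with lengths of this order.

*AMS subject classifications.* 62G09, 62G15, 62G32.

*Key words and phrases.* Endpoint, subsampling, calibration, max-semistable laws, confidence intervals.

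**1. Introduction.** Loh (1984) showed that a resampling interval for an endpoint can have the right asymptotic level although the resampling distribution has no limit. Let $X_1,\dots,X_n$ be independent with a common distribution $F$ whose right endpoint $\theta$ is finite. Put $Y_i=\theta-X_i$, let $G$ be the cdf of $Y_i$, and let $q$ be its left continuous inverse. Loh's assumption, which we take with $\delta>0$, is

$$\lim_{y\downarrow0}G(cy)/G(y)=c^\delta\quad\text{for all }c>0. \tag{1.1}$$

His intervals have the form $(X_{(n)},\,2X_{(n)}-X_{(n-k)})$. His Theorem 4.1 and Corollary 4.1 choose the resampling probabilities so that the nominal level equals the limiting coverage $1-(1-2^{-\delta})^k$. This requires $\delta$ or a consistent estimate of it.

Here we replace "for all $c$" by "for some $c$":

$$\lim_{y\downarrow0}G(cy)/G(y)=\gamma\quad\text{for some }c,\gamma\in(0,1). \tag{1.2}$$

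Neither $c$ nor $\gamma$ is known. An example is the law of $\sum_{i\ge0}c^i\xi_i$, where the $\xi_i$ are independent, identically distributed, nondegenerate and take finitely many values. The Cantor distribution is of this kind. Under (1.2) the maximum need not have a limit law, and the coverage of a fixed interval may oscillate with $n$.

Our main result, Theorem 4.1, gives one procedure whose coverage tends to $1-\alpha$ for every $F$ satisfying (1.2). It uses Loh's interval, slightly randomized, with a data dependent $k$, and its length is $O_p(q(1/n))$. The chosen $k$ is also nearly the one that we would use if $G$ were known, up to a tolerance $\varepsilon>0$ fixed in advance. The theorem holds under the more general conditions (A) and (I) of Section 3. These also admit max-semistable tails, almost periodic tails, and tails whose exponent wanders slowly between two positive bounds. A variant, Theorem 4.2, is asymptotically exact on the max-semistable domains of Weibull type and estimates the ideal $k$ consistently under (1.1).

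Section 5 shows that two restrictions are unavoidable. A method that estimates the ideal $k$ consistently under (1.1) has arbitrarily poor coverage, along a subsequence, for some $F$ satisfying (1.2). Hence the tolerance in Theorem 4.1 cannot be zero. Also, no method with lengths of order $q(1/n)$ is asymptotically exact for all $F$ satisfying (A) alone.

**2. Survey of known results.** Under (1.1), Cooke (1979) and Weissman (1981) gave intervals whose length is a multiple of $X_{(n)}-X_{(n-k)}$, the multiplier depending on $\delta$. The need to know $\delta$ has been removed by estimating it (de Haan, 1981; Loh, 1984), by a pivot free of $\delta$ (Weissman, 1982), and by bootstrapping Weissman's statistics (Athreya and Fukuchi, 1997). Bickel and Sakov (2008) study the choice of a reduced resample size for extremes. Under further conditions there are likelihood methods (Hall, 1982; Wang, Peng, Qi and Xu, 2019). Fraga Alves, Neves and Rosário (2017) also treat finite endpoints in the Gumbel domain. All this work assumes attraction to an extreme value law.

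The best studied wider class consists of the domains of partial attraction of the max-semistable laws; see Megyesi (2002) and Pancheva (2010). Canto e Castro and Dias (2009) study statistics for estimating their parameters. We know of no earlier endpoint interval with length $O_p(q(1/n))$ that is asymptotically exact on the Weibull type domains when the period is unknown.

Our construction borrows several ideas. Calibrating an interval by its estimated coverage is due to Loh (1987) and Beran (1987), and we estimate coverage by subsampling as in Politis and Romano (1994). Selecting the first unrefuted entry of a list goes back to Gold (1967). The tangents of Section 3 are a quantile version of the tangent measures of Preiss (1987). Lemma 3.2 uses a minimax argument in the manner of Kraft (1955). For category arguments in resampling theory, see Putter and van Zwet (1996). The step that gives exactness here is to confine each calibration between two earlier ones. Later corrections then cannot spoil the coverage, however complicated they are.

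**3. Tangents and calibration rules.** We assume the following power bounds.

**(A)** *The function $q$ is positive, and there are $K\ge1$ and $0<a\le b$ such that*

$$K^{-1}(v/u)^a\le q(v)/q(u)\le K(v/u)^b,\qquad 0<u\le v\le 3/4.$$

Under (A), $\theta-X_{(n)}$ is of exact order $q(1/n)$ in probability. For $n\ge2$ put

$$\sigma_n=n\int_0^{1/n}q(u)\,du,\qquad Q_n(s)=q(s/n)/\sigma_n,\qquad B=K(b+1).$$

Then $1\le Q_n(1)\le B$, and so

$$K^{-1}\min(s^a,s^b)\le Q_n(s)\le BK(1+s)^b,\qquad 0<s\le 3n/4. \tag{3.1}$$

By Helly's theorem, every subsequence of $(Q_n)$ has a further subsequence that converges, at continuity points, to a left continuous function $Q$. We call these limits *tangents* and denote the set of them by $T$. Write $R(s)=\int_0^sQ$, so that $R(1)=1$. Convergence of the functions $Q$ is equivalent to locally uniform convergence of the convex functions $R$, and $T$ is a compact metric space.

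Each tangent satisfies (3.1) and the inequalities of (A) on all of $(0,\infty)$. In particular $sQ(s)\le BR(s)$, whence

$$1\le R(ts)/R(s)\le t^B,\qquad t\ge1,\ s>0. \tag{3.2}$$

Our second assumption says that a tangent is determined by its growth at infinity.

**(I)** *If $Q,\tilde Q\in T$ and $R(s)/\tilde R(s)$ has a finite positive limit as $s\to\infty$, then $Q=\tilde Q$.*

Under (1.1), $T$ has one element and (I) is trivial.

THEOREM 3.1. *Conditions* (A) *and* (I) *hold in each of the following cases.*

(a) *$G$ satisfies* (1.2).

(b) *There are $b_j\to0$ and integers $k_j$ with $k_{j+1}/k_j\to r>1$ such that $k_jG(b_jy)\to\Lambda(y)$ at continuity points. Here $0<\Lambda<\infty$ on $(0,\infty)$, and $\Lambda(y)=r\Lambda(cy)$ for all $y$ and some $c\in(0,1)$.*

(c) *For small $y$, $G(y)=y^\delta L(y)\exp\{p(\log y)\}$, where $\delta>0$, $L$ is slowly varying at $0$ and $p$ is almost periodic in Bohr's sense.*

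(d) *For small $y$, $G(y)=\exp\{-\int_y^{y_0}\delta(t)\,dt/t\}$, where $\delta(\cdot)$ is slowly varying at $0$ and bounded away from $0$ and $\infty$.*

Case (b) is the domain of geometric partial attraction of a max-semistable law of Weibull type. It contains (1.1).

PROOF. Suppose that $\gamma_1\le G(cy)/G(y)\le\gamma_2$ for small $y$, where $c,\gamma_1,\gamma_2\in(0,1)$. Then $G(0)=0$, and for small $u$

$$q(\gamma_1u)\le cq(u)\le q(\gamma_2u).$$

Iteration gives (A). This proves (A) in cases (a), (c) and (d). Passing to a tangent, integrating and using (3.2), we also get

$$1\le c\gamma_1R(s/\gamma_1)/R(s)\le(\gamma_2/\gamma_1)^B .$$

In cases (a) and (c) we can let $c\to0$ along a sequence for which $\gamma_1\to0$ and $\gamma_2/\gamma_1\to1$. In (a) take powers of the given $c$. In (c) take $c=e^{-\tau}$, where $\tau\to\infty$ through increasingly accurate almost periods of $p$. Along this sequence $R(s/\gamma_1)/\tilde R(s/\gamma_1)\to R(s)/\tilde R(s)$ for every $s$. If $R/\tilde R$ has a limit at infinity, it is therefore constant, and equal to its value $1$ at $s=1$.

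In case (d), the uniform convergence theorem for slowly varying functions shows that every tangent is a multiple of a power of $s$. This gives (I).

In case (b), inversion gives $q(s/k_j)/b_j\to Q_0(s)$ at continuity points, where $Q_0(s/r)=cQ_0(s)$. Every small $u$ can be written as $t/k_j$ with $1\le t\le2r$. Taking subsequences along which $t$ converges, we see that the limit points of $q(u/r^2)/q(u)$ lie in $[c^3,c]$, which gives (A). We also see that each tangent is a multiple of $Q_0(t\,\cdot)$ for some $t$. Hence $R/\tilde R$ is periodic in $\log s$, and (I) follows. □

We next define the intervals. Fix $\alpha,\varepsilon\in(0,1)$. For a sample of size $m\ge2$, let $d_i=X_{(m)}-X_{(m-i)}$ for $0\le i\le m/2$, and let $d_i=d_{[m/2]}$ for larger $i$. Brackets denote the integer part. Let $V$ and $W$ be uniform on $(0,1)$ and $(1,1+\varepsilon)$, independent of each other and of the data. The interval with *index* $x\ge0$ is

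$$J(x)=\big[\,X_{(m)},\ X_{(m)}+Wd_{[x+V]}\,\big]. \tag{3.3}$$

For integer $x\le m/2$ and $W=1$ this is the closure of Loh's interval. The variable $V$ makes intermediate levels available, and $W$ allows us to treat distributions with atoms.

The index will depend on the normalized spacings

$$z_i=2^{-i}d_i/S,\qquad S=\max_i2^{-i}d_i,$$

with $z=0$ if $S=0$. The sequence $z$ lies in the compact metric space $Z$ of those elements of $[0,1]^{\infty}$ for which $z_0=0$ and $2^iz_i$ is nondecreasing. Put $\rho=Y_{(1)}/S\in(0,\infty]$. Given the data, $J(x)$ covers $\theta$ with probability

$$g(\rho,z,x)=P_{V,W}\big(\rho\le W2^{[x+V]}z_{[x+V]}\big).$$

The function $g$ is continuous. As a function of $x$ it is nondecreasing, linear between integers, and Lipschitz with constant one.

A *rule* is a continuous function $\varphi:Z\to[0,\infty)$. Define

$$C_m(\varphi)=E\,g(\rho,z,\varphi(z)),\qquad H_m(x)=E\,g(\rho,z,x),\qquad D_m(\varphi)=E\,|H_m(\varphi(z))-(1-\alpha)|.$$

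Thus $C_m(\varphi)$ is the coverage of $J(\varphi(z))$, and $H_m(x)$ is the coverage with a fixed index. If $G$ were known we would choose the index by solving $H_m(x)=1-\alpha$. The quantity $D_m(\varphi)$ measures the departure of $\varphi$ from this ideal choice.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process. For $Q\in T$, form $\rho$ and $z$ from $Y_{(1)}=Q(\Gamma_1)$ and $d_i=Q(\Gamma_{i+1})-Q(\Gamma_1)$. Call their joint law $P_Q$, and define $C_Q$, $H_Q$ and $D_Q$ accordingly.

LEMMA 3.1. *Assume* (A). *The map $Q\mapsto P_Q$ is weakly continuous. For each rule $\varphi$, the functions $C_Q(\varphi)$ and $D_Q(\varphi)$ are continuous on $T$. They are the limits of $C_m(\varphi)$ and $D_m(\varphi)$ along any subsequence on which $Q_m\to Q$. There is an integer $k_0$ with $\min_TH_Q(k_0)>1-\alpha/2$.*

PROOF. Represent $Y_{(i)}$ as $q(\Gamma_i/\Gamma_{m+1})$. Almost surely every $\Gamma_i$ is a continuity point of $Q$, so along the subsequence

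$$Y_{(i)}/\sigma_m=Q_m(m\Gamma_i/\Gamma_{m+1})\to Q(\Gamma_i).$$

By (3.1), almost surely for large $m$ we have $d_i/\sigma_m\le BK(1+2\Gamma_{i+1})^b$ for all $i$. Hence $S/\sigma_m$ converges to the corresponding quantity for $Q$. That limit is finite, and it is positive because $Q$ is unbounded. Thus $(\rho,z)$ converges almost surely. The same argument applies to a convergent sequence in $T$.

The assertions about $C$ follow from the continuity of $g$. Those about $D$ follow because the functions $H$, being Lipschitz, converge locally uniformly. Finally $H_Q(k)\uparrow1$ as $k\to\infty$, uniformly on $T$ by Dini's theorem. □

Under (1.1) the ratio $\Gamma_1/\Gamma_{k+1}$, which has the beta law with parameters $1$ and $k$, gives the limit

$$H(k)=1-E\big[1-\{W/(1+W)\}^\delta\big]^k. \tag{3.4}$$

For $W=1$ this is Loh's formula.

Let $\mathcal D$ be the countable set of rules obtainable from the coordinates $z_i$ and rational constants by finitely many additions, multiplications, maxima and minima. By the Stone–Weierstrass theorem and truncation, its $[0,1]$-valued members are uniformly dense among all $[0,1]$-valued rules.

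LEMMA 3.2. *Assume* (A) *and* (I). *For every continuous $f:T\to[0,1]$ and every $\eta>0$, there is a $[0,1]$-valued $\psi\in\mathcal D$ with*

$$\max_{Q\in T}E_Q|\psi(z)-f(Q)|<\eta .$$

PROOF. We first show that $z$ determines $Q$. Fix $t>1$. Almost surely $i/t\le\Gamma_{i+1}\le ti$ for large $i$, so

$$tR(k/t)-O(1)\le\sum_{i=1}^kQ(\Gamma_{i+1})\le t^{-1}R(t(k+1))+O(1).$$

Use (3.2) and $R(k)/k\to\infty$, and let $t\downarrow1$. It follows that $\sum_{i\le k}d_i/R(k)\to1$ almost surely.

Consider the Borel set of pairs $(z,Q)\in Z\times T$ for which $\sum_{i\le k}2^iz_i/R(k)$ has a finite positive limit. By (I) and (3.2), the projection onto $Z$ is injective on this set. The Lusin–Souslin theorem says that a continuous map between Polish spaces, if injective on a Borel set, carries it to a Borel set and has a Borel inverse there (Kechris, 1995, Section 15.A). We obtain a Borel map $\Phi:Z\to T$ with $P_Q(\Phi(z)=Q)=1$ for every $Q\in T$.

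For a $[0,1]$-valued rule $\psi$ and a probability measure $\nu$ on $T$, put

$$\ell(\psi,\nu)=\int E_Q|\psi(z)-f(Q)|\,\nu(dQ).$$

This is convex and norm continuous in $\psi$. It is affine and, by Lemma 3.1, weakly continuous in $\nu$, which ranges over a compact convex set. Under these conditions the minimax theorem of Sion (1958) gives $\inf_\psi\sup_\nu \ell=\sup_\nu\inf_\psi \ell$.

For fixed $\nu$, $\ell(\psi,\nu)$ is the $L^1$ distance between $\psi$ and $f\circ\Phi$ under the mixture $\int P_Q\,\nu(dQ)$. Continuous functions are dense in $L^1$, so the infimum over $\psi$ is zero. Both sides of the minimax identity therefore vanish. Uniform approximation by members of $\mathcal D$ completes the proof. □

The next lemma says that two rules whose coverages lie on either side of the target can be improved without leaving the region between them.

LEMMA 3.3. *Assume* (A) *and* (I). *Let $\varphi_-\le\varphi_+$ belong to $\mathcal D$, and suppose that*

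$$C_Q(\varphi_-)\le\beta_-<\beta_+\le C_Q(\varphi_+)\quad\text{for all }Q\in T.$$

*For every $\eta>0$ there are $\chi_\pm\in\mathcal D$ such that*

$$\varphi_-\le\chi_-\le\chi_+\le\varphi_+,\qquad \max_T|C_Q(\chi_\pm)-\beta_\pm|<\eta .$$

*If $\varphi_\pm$ are constants, we may also require $\max_TE_Q|H_Q(\chi_\pm(z))-\beta_\pm|<\eta$.*

PROOF. Put $\Delta=\varphi_+-\varphi_-$ and $u(Q,t)=C_Q(\varphi_-+t\Delta)$ for $0\le t\le1$. The function $u$ is jointly continuous and nondecreasing in $t$. Hence the equation

$$u(Q,t)+\eta(t-\tfrac12)=\beta_\pm$$

has a unique root $f_\pm(Q)\in[0,1]$. The roots are continuous in $Q$ and satisfy $f_-\le f_+$ and $|u(Q,f_\pm(Q))-\beta_\pm|\le\eta/2$.

Take $\psi_\pm$ from Lemma 3.2, with errors less than $\eta/\{4(1+\|\Delta\|_\infty)\}$ for $f_\pm$. Replace them by their minimum and maximum. Since $f_-\le f_+$, each new error is at most the sum of the old ones. Set $\chi_\pm=\varphi_-+\psi_\pm\Delta$. The Lipschitz property of $g$ gives

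$$|C_Q(\chi_\pm)-u(Q,f_\pm(Q))|\le\|\Delta\|_\infty E_Q|\psi_\pm-f_\pm(Q)|<\eta/2 .$$

For constant $\varphi_\pm$ we have $u(Q,t)=H_Q(\varphi_-+t\Delta)$. The same bound then applies to $E_Q|H_Q(\chi_\pm(z))-u(Q,f_\pm(Q))|$. □

**4. A nested resampling procedure.** Set aside $N$ observations as a pilot sample, and let $n$ be the number that remain. We require only that $N$ and $n$ tend to infinity, so the pilot may be a vanishing fraction of the data. Let $\hat\theta$ be the pilot maximum, and put $M=[N^{1/4}]$.

For $2\le m\le M$, draw a random subset of size $m$ from the pilot. Let $\hat C_m(\varphi)$ be the probability, given the pilot, that the interval $J(\varphi(z))$ computed from this subset contains $\hat\theta$. Let $\hat H_m(x)$ be its value for the constant rule $x$. Let $\hat D_m(\varphi)$ be the mean over subsets of $|\hat H_m(\varphi(z))-(1-\alpha)|$.

LEMMA 4.1. *Under* (A), *for each rule $\varphi$,*

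$$\max_{2\le m\le M}\big\{|\hat C_m(\varphi)-C_m(\varphi)|+|\hat D_m(\varphi)-D_m(\varphi)|\big\}\to0\quad\text{in probability.}$$

PROOF. With $\theta$ in place of $\hat\theta$, the estimate $\hat C_m(\varphi)$ becomes a $U$-statistic of order $m$ with mean $C_m(\varphi)$ and kernel in $[0,1]$. Its variance is at most $m/N$ (Hoeffding, 1948). The probability of a deviation exceeding $t$ for some $m\le M$ is thus at most $M^2/(Nt^2)$, which tends to zero.

To assess the effect of using $\hat\theta$, put $Y'=\theta-\hat\theta$ and fix $L\ge2$. For a given subset and a given $V$, the two coverage events are $\{Y_{(1)}\le Wd\}$ and $\{Y_{(1)}-Y'\le Wd\}$, where $d$ does not involve $W$. Suppose that $Y_{(1)}\ge LY'$. The events can then differ only if $d>0$ and $W\in[(1-1/L)t,t)$, where $t=Y_{(1)}/d$. As $W<2$, this forces $t\le4$, so it has probability at most $4/(L\varepsilon)$.

The fraction of subsets with $Y_{(1)}<LY'$ is at most $M/N$ times the number of pilot values $Y_i$ below $LY'$. Write $Y_i=q(U_i)$ with $U_i$ uniform. By (A), with probability tending to one that number is at most $\#\{i:U_i<(KL)^{1/a}U_{(1)}\}$, which is $O_p(1)$. Letting $N\to\infty$ and then $L\to\infty$ proves the assertion for $\hat C_m$.

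Apply this to finitely many integer constants. By linear interpolation, $\hat H_m-H_m\to0$ in probability, uniformly over $m\le M$ and over the range of $\varphi$. We may therefore replace $\hat H_m$ by $H_m$ in $\hat D_m(\varphi)$. The result is again a $U$-statistic with kernel in $[0,1]$, and the first argument applies. □

Choose a rational $\eta_1$ with $0<8\eta_1\le\min(\varepsilon,\alpha,1-\alpha)$, and put

$$\eta_j=2^{1-j}\eta_1,\qquad \beta_j^\pm=1-\alpha\pm3\eta_j .$$

A *candidate* is a triple $(\varphi_-,\varphi_+,m_0)$, with $\varphi_-\le\varphi_+$ in $\mathcal D$ and an integer $m_0\ge2$. List all candidates in a fixed order. The requirements at stage $j$ are

$$|C_m(\varphi_\pm)-\beta_j^\pm|\le\eta_j,\qquad\text{and, if }j=1,\qquad D_m(\varphi_\pm)\le4\eta_1. \tag{4.1}$$

At stage $j=1,\dots,N$, select the earliest of the first $N$ candidates with both of the following properties.

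1. We have $m_0\le M$, and (4.1) holds for the estimates $\hat C_m,\hat D_m$ whenever $m_0\le m\le M$.
2. If $j>1$, both rules lie pointwise between the two rules selected at stage $j-1$.

Stop if there is no such candidate. Let $\hat\varphi$ be the upper rule of the last candidate selected, or the constant $1$ if none was selected. Compute $z$ from the remaining $n$ observations, put $\hat\kappa=\hat\varphi(z)$, and report their interval $J(\hat\kappa)$. The procedure depends on $\alpha$ and $\varepsilon$, but uses no knowledge of $F$.

THEOREM 4.1. *Assume* (A) *and* (I), *which hold under* (1.2) *and in the other cases of Theorem* 3.1. *As $n,N\to\infty$,*

(i) $P\{\theta\in J(\hat\kappa)\}\to1-\alpha$;

(ii) *there is a constant $k_F$ with $P(\hat\kappa\le k_F)\to1$, and $J(\hat\kappa)$ has length $O_p(q(1/n))$;*

(iii) $\limsup E\,|H_n(\hat\kappa)-(1-\alpha)|\le\varepsilon$.

PROOF. Call a candidate *$j$-valid* if (4.1) holds for every $m\ge m_0$. Call it *strictly $j$-valid* if the suprema over $m\ge m_0$ of the left sides satisfy the strict inequalities.

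A strictly $1$-valid candidate exists. Indeed $H_Q(0)=0<\beta_1^-$ and $H_Q(k_0)>\beta_1^+$ on $T$. Apply Lemma 3.3 to the constants $0$ and $k_0$, with targets $\beta_1^\pm$ and $\eta=\eta_1$. The resulting rules satisfy the inequalities (4.1) strictly on $T$. By Lemma 3.1, they form a strictly $1$-valid candidate when $m_0$ is large enough.

Next, every $j$-valid candidate has a strictly $(j+1)$-valid candidate nested within it. For by Lemma 3.1, on $T$ we have

$$C_Q(\varphi_-)\le1-\alpha-2\eta_j<\beta_{j+1}^-,\qquad C_Q(\varphi_+)\ge1-\alpha+2\eta_j>\beta_{j+1}^+ .$$

We may therefore apply Lemma 3.3 with $\eta=\eta_{j+1}$, and again take $m_0$ large.

We now prove by induction that, for each $j$, there is a finite nonrandom set $\mathcal F_j$ of $j$-valid candidates with this property: with probability tending to one, stage $j$ is reached and selects a member of $\mathcal F_j$.

For each member of $\mathcal F_{j-1}$, fix a strictly $j$-valid candidate nested within it. For $j=1$, fix one strictly $1$-valid candidate. Let $i_j$ be the largest position in the list of these finitely many candidates. By Lemma 4.1, they all have property 1 with probability tending to one. The selection at stage $j$ then lies among the first $i_j$ candidates.

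Any of the first $i_j$ candidates that is not $j$-valid violates (4.1) at some fixed $m\ge m_0$. Eventually $m\le M$, so Lemma 4.1 shows that it is rejected with probability tending to one. We may thus take $\mathcal F_j$ to be the set of $j$-valid candidates among the first $i_j$. This completes the induction.

Fix $j$, and let $n$ exceed every $m_0$ that occurs in $\mathcal F_j$. Given the pilot, the coverage of $J(\hat\kappa)$ is $C_n(\hat\varphi)$. If stage $j$ selects $(\varphi_-,\varphi_+,m_0)\in\mathcal F_j$, then $\varphi_-\le\hat\varphi\le\varphi_+$ whatever happens at later stages. Hence

$$1-\alpha-4\eta_j\le C_n(\varphi_-)\le C_n(\hat\varphi)\le C_n(\varphi_+)\le1-\alpha+4\eta_j .$$

Since $j$ is arbitrary, $C_n(\hat\varphi)\to1-\alpha$ in probability. This gives (i).

For (ii), let $k_F$ be an integer that bounds all the rules in $\mathcal F_1$. With probability tending to one the length is at most $2Y_{(k_F+1)}$, which is $O_p(q(1/n))$ by (A).

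For (iii), take $j=1$. The monotonicity of $H_n$ gives

$$D_n(\hat\varphi)\le D_n(\varphi_-)+D_n(\varphi_+)\le8\eta_1\le\varepsilon$$

with probability tending to one. Now take expectations. □

On the max-semistable domains we can retain exactness and also recover the ideal index under (1.1). Make two changes in the procedure. In property 1, ignore $m_0$ and check the sizes $\sqrt M\le m\le M$. At stage $j$, examine first those of the $N$ candidates whose two rules are constants in $(\eta_j/2)\mathbb Z$, and then the others, each group in the listed order.

THEOREM 4.2. *In case* (b) *of Theorem* 3.1, *the modified procedure satisfies* (i)–(iii) *of Theorem* 4.1. *If* (1.1) *holds, then moreover $\hat\kappa$ converges in probability to the root of $H(x)=1-\alpha$, where $H$ is the linear interpolation of* (3.4).

PROOF. In case (b), every tangent is the limit of $Q_{[k_i/t]}$ as $i\to\infty$, for some $t>0$. Since $k_{i+1}/k_i\to r$, the range $[\sqrt M,M]$ contains a size of this form for all large $M$. Lemmas 3.1 and 4.1 therefore give, for every rule $\varphi$ and every $\beta$,

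$$\max_{\sqrt M\le m\le M}|\hat C_m(\varphi)-\beta|\to\max_T|C_Q(\varphi)-\beta|\quad\text{in probability,}$$

and likewise for $\hat D_m(\varphi)$.

Now call a pair of rules $j$-valid if (4.1) holds for $C_Q,D_Q$ throughout $T$, and repeat the induction above. The only additional pairs to consider are the constant ones. With probability tending to one,

$$\hat H_M(k_0)>1-\alpha/2\ge\beta_j^++\eta_j,$$

and this rejects all constant pairs whose upper rule is at least $k_0$. Only finitely many constant pairs on the grid remain, so $\mathcal F_j$ is again finite. By Lemma 3.1, each of its members satisfies (4.1) at $m=n$ up to $o(1)$. Statements (i)–(iii) follow as before.

Under (1.1), $H$ is strictly increasing and has Lipschitz constant one. There are thus constants in $(\eta_j/2)\mathbb Z$ at which $H$ is within $\eta_j/2$ of $\beta_j^\pm$. They satisfy the stage $j$ inequalities strictly. They also lie within any $(j-1)$-valid constant pair, because $3.5\eta_j<2\eta_{j-1}$. By induction, each fixed stage selects a valid constant pair with probability tending to one. Then $|H(\hat\kappa)-(1-\alpha)|\le4\eta_j$, and $j$ is arbitrary. □

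**5. Two impossibility results.** In this section $\bar\theta_n$ is an arbitrary, possibly randomized, upper confidence bound based on $n$ observations. We first show that consistent estimation of a critical value under (1.1) is incompatible with validity under (1.2).

THEOREM 5.1. *Suppose there are $A>0$ and an integer $k\ge1$ such that*

$$P\{\bar\theta_n\le X_{(n)}+A(X_{(n)}-X_{(n-k)})\}\to1 \tag{5.1}$$

*whenever $F$ has a density that is constant near $\theta$. Then for every $\eta>0$ there is an absolutely continuous $F$ satisfying* (1.2) *for which $\liminf P(\theta\le\bar\theta_n)\le\eta$.*

PROOF. Take $\theta=0$ and put $\lambda=1/(A+2)$. Choose $s$ so that a Poisson variable with mean $s$ is at most $k$ with probability less than $\eta/4$. Then choose $c<1/2$ with $sc<\eta/4$.

Given weights $w_j\in[0,1]$, $j\ge0$, let $Y$ have mass $c^j(1-c)$ on the shell $(c^{j+1},c^j]$. A fraction $1-w_j$ of this mass is spread uniformly over the shell, and the rest uniformly over the band $((1-\lambda)c^j,c^j]$. For $c<t\le1$,

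$$G(c^jt)=c^j\{(1-w_j)t+w_j\pi(t)\},$$

where $\pi(t)\in[c,1]$ does not depend on $j$. Hence (1.2) holds, with $\gamma=c$, if $w_{j+1}-w_j\to0$. If only finitely many weights are nonzero, the density is constant near $\theta$.

Let $F_0$ have all weights zero. Obtain $F_i$ from $F_{i-1}$ by setting $w_j=1-|j-l_i|/i$ for $|j-l_i|<i$. Here $l_i$ is a large integer, with $l_i>l_{i-1}+2i$ and $l_0=0$. Put $n_i=[sc^{-l_i}]$.

Fix $i$ and let $l_i\to\infty$. The ratio $dF_i/dF_{i-1}$ is at most $1/\lambda$, and it equals one outside a set of probability $c^{l_i-i}=O(1/n_i)$. The likelihood ratio for $n_i$ observations therefore has bounded second moment under $F_{i-1}$. By the Cauchy–Schwarz inequality, the event in (5.1) at $n=n_i$ has probability tending to one under $F_i$ as well.

Under $F_i$, with probability exceeding $1-\eta/2$ in the limit, no $Y$ is below $c^{l_i+1}$ and at least $k+1$ are below $c^{l_i}$. The $k+1$ smallest then lie in the band of shell $l_i$, so

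$$X_{(n_i)}+A(X_{(n_i)}-X_{(n_i-k)})\le\{(A+1)\lambda-1\}c^{l_i}<0 .$$

We can thus choose $l_i$ so large that $P_{F_i}(\bar\theta_{n_i}\ge0)\le\eta/2$ and, if $i>1$, also $n_{i-1}c^{l_i-i}\le\eta/2$.

Let $F$ have all the weights so constructed. It satisfies (1.2). It differs from $F_i$ only on a set of probability at most $\eta/(2n_i)$, so $P_F(\bar\theta_{n_i}\ge0)\le\eta$ for every $i$. □

Condition (5.1) holds for Loh's adaptive bootstrap. It also holds for Weissman's (1981) interval whenever the multiplier is estimated consistently, by the bootstrap or otherwise. Finally, it holds for $J(\hat\kappa)$ if $H_n(\hat\kappa)\to1-\alpha$ in probability for every $F$ satisfying (1.1): take $A=2$ and any $k$ for which (3.4), with $\delta=1$, exceeds $1-\alpha$. So no procedure that is asymptotically exact under (1.2) can have zero on the right of Theorem 4.1(iii), even if this is asked only under (1.1). For the same reason, Theorem 4.2 cannot be extended to all of (1.2).

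We next show that (I) cannot be deleted. Let $\mathcal P$ be the set of densities that, for some $\theta>0$, take values in $[1,2]$ on $(0,\theta)$ and vanish elsewhere. They all satisfy (A), with $q(1/n)$ of order $1/n$.

THEOREM 5.2. *No sequence $\bar\theta_n$ satisfies both $n(\bar\theta_n-X_{(n)})^+=O_p(1)$ and $P(\theta\le\bar\theta_n)\to1-\alpha$ for every density in $\mathcal P$.*

PROOF. Suppose that such a sequence exists. With the $L^1$ metric, $\mathcal P$ is complete. The endpoint $\theta$ is continuous on $\mathcal P$, and so is the probability of any fixed event based on $n$ observations. The closed sets

$$\{f: P_f(\bar\theta_n>X_{(n)}+L/n)\le(1-\alpha)/2\ \text{ for all }n\ge L\},\qquad L=1,2,\dots,$$

cover $\mathcal P$. By Baire's theorem one of them contains a nonempty open set $O$. Fix this $L$.

Let $\eta>0$. The function $P_f(\bar\theta_n\ge\theta)$ is upper semicontinuous in $f$, and $P_f(\bar\theta_n>\theta)$ is lower semicontinuous. A second application of Baire's theorem gives a nonempty open $O'\subset O$ and an $n_0$ such that, for $f\in O'$ and $n\ge n_0$,

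$$P_f(\bar\theta_n\ge\theta)\ge1-\alpha-\eta,\qquad P_f(\bar\theta_n>\theta)\le1-\alpha+\eta. \tag{5.2}$$

Choose $f_0\in O'$, with endpoint $\theta_0$, whose values on $(0,\theta_0)$ are bounded away from $1$. Such densities are dense: move the values slightly toward $2$ and rescale the horizontal axis.

Take $n$ large. Choose $t\in(L,2L)$ so that $\theta_0+t/n$ is not an atom of $\bar\theta_n$ when the observations are uniform on $(0,2)$. Put

$$f_s=(1-st/n)f_0+s\,1_{(\theta_0,\,\theta_0+t/n)},\qquad p(s)=P_{f_s}(\bar\theta_n\ge\theta_0+t/n),\qquad 0\le s\le2 .$$

For $1\le s\le2$ we have $f_s\in O'$, provided $n$ is large enough. The choice of $t$ makes the two probabilities in (5.2) equal, so $|p(s)-(1-\alpha)|\le\eta$ on $[1,2]$. On the other hand $p(0)\le(1-\alpha)/2$, since $f_0\in O$ and $t>L$.

Conditioning on the number of observations above $\theta_0$ gives

$$p(s)=\sum_{j=0}^n\binom nj(st/n)^j(1-st/n)^{n-j}p_j,$$

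where the $p_j\in[0,1]$ do not depend on $s$. Thus $p$ is a polynomial, and $|p(s)|\le e^{4L|s|}$ for all complex $s$.

Now let $\eta\to0$, keeping $L$ fixed. By Montel's theorem, a subsequence of the resulting polynomials converges locally uniformly to an entire function. It equals $1-\alpha$ on $[1,2]$, and hence everywhere. This contradicts $p(0)\le(1-\alpha)/2$. □

**6. Remarks.** If $c$ in (1.2) is known and $F$ is continuous, there is an elementary solution. Conditioning on $Y_{(k+1)}$ shows that

$$P(Y_{(1)}>cY_{(k+1)})=E\{1-G(cY_{(k+1)})/G(Y_{(k+1)})\}^k\to(1-\gamma)^k .$$

Weissman's interval with multiplier $c/(1-c)$ therefore has limiting coverage $1-(1-\gamma)^k$. Theorem 5.1 explains why the unknown $c$ is a real obstacle. Substituting an estimate of $c$ must fail if it keeps the multiplier and $k$ below fixed bounds for all densities that are constant near $\theta$.

Theorems 4.1 and 4.2, like Loh's, concern a fixed $F$. They give no rate for the coverage error and no uniformity in $F$. The search through $\mathcal D$ establishes what resampling can achieve, and we do not claim that it is practical as it stands.

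Condition (A) excludes slowly varying tails and finite endpoints in the Gumbel domain. Condition (I) enters the proofs only through the Borel map $\Phi$ in Lemma 3.2, so Theorem 4.1 holds under (A) whenever such a map exists. We have not determined a necessary and sufficient condition on $T$ for asymptotically exact intervals of length $O_p(q(1/n))$ to exist.
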